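# When Restarts Remove the Statistical Price of an Unknown Transient in Best-Asymptote Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose the training configuration with the lowest limiting loss, one must extrapolate noisy, unfinished learning curves. With one run per configuration, even a known transient $\beta s^{-r}$ with unknown amplitude costs more than an oracle pays when $r<1/2$. We determine what happens when configurations can be restarted and the transient is an unknown mixture of power laws. The mean transient is any nonnegative mixture of bounded mass with exponents at least $r$. Each run adds an independent centered mixture with exponents at least $q$, bounded second moment and unknown law. Observations carry independent Gaussian noise. We prove that the oracle's minimax risk is asymptotically attainable, constant included, if and only if $r>1/\pi$ and $q\ge1/2$. In that region, every policy for a stationary Gaussian bandit with a fixed number of arms can be emulated with $1+o(1)$ times its budget. At $r=1/\pi$ and $q\ge1/2$ the price is bounded and stays above one. Everywhere else it is polynomial. For all $(r,q)$ we characterize the minimax rate, up to logarithms, by an extremal problem. For $q\ge1/2$ and $r\le1/\pi$, resolving a gap $\Delta$ takes $\Delta^{-1/\alpha}$ updates up to logarithms, where $\pi\alpha=\arcsin\sqrt{\pi r}+\sqrt{\pi r(1-\pi r)}$. The lower bounds allow arbitrary adaptive restarting, allocation and stopping under an almost-sure budget cap.

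## 1 Introduction

A training budget can buy one long run or many shorter ones. Anonymous (2027) studies the first option for the curve $\mu+\beta s^{-r}$ with known $r$. For $r<1/2$, not knowing $\beta$ multiplies the budget needed to compare two limits by $\kappa(r)=(1-r)^2/r^2$, however the updates are allocated.

Restarts change this at once if they reproduce the mean curve. From $\lceil T^{1-r}\rceil$ runs of length two, one can estimate $\beta$ with variance $O(T^{r-1})$. Correcting a long run by this estimate adds variance $O(T^{-1-r})$, so the factor $\kappa(r)$ disappears. But this argument needs the exact form of the curve, and it needs every seed to follow that curve.

We drop both requirements. For a signed measure $\nu$, write $\nu[s]=\int s^{-\rho}\,\nu(d\rho)$. The $s$th update of run $j$ of an arm produces

$$Y_{j,s}=\mu+\nu[s]+\xi_j[s]+\varepsilon_{j,s},\qquad \varepsilon_{j,s}\overset{\rm iid}{\sim}N(0,\sigma^2).\tag{1}$$

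Here $\mu\in\mathbb R$ is the limit. The *mean transient* $\nu$ is a nonnegative measure on $[r,\infty)$ of mass at most $B$. The *seed effects* $\xi_j$ are iid random signed measures on $[q,\infty)$, independent of the noise, with $\mathbb E\,\xi_j[s]=0$ and $\mathbb E\|\xi_j\|^2\le B^2$. The value $q=\infty$ means no seed effect. The positive constants $r,q,B,\sigma$ are known. The limit, $\nu$ and the law of $\xi_j$ are unknown.

When can restarts make this infinite-dimensional nuisance free? The answer is

$$r>\frac1\pi\quad\text{and}\quad q\ge\frac12.\tag{2}$$

The boundary $1/2$ governs the part of the transient that changes from run to run. The shared part has the lower boundary $1/\pi$. For $1/\pi<r<1/2$, the transient can remain far above $T^{-1/2}$ throughout every affordable run, and it still costs nothing to first order.

**Contributions.**

1. **The exact oracle boundary.** Condition (2) is necessary and sufficient for oracle efficiency. For $q\ge1/2$ we also locate the logarithm of the required run length within a window of order $(\log T)^{1/3}$ (Theorem 1).
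2. **The rate for every $(r,q)$.** One extremal problem gives the minimax exponent, including the case of slowly decaying seed effects. We solve it in closed form for $q\ge1/2$ (Theorem 2).
3. **Any fixed number of arms.** Under (2), identification is asymptotically as easy as in a stationary bandit, including under simultaneous near ties. Outside (2), this fails already for two arms (Theorem 3).

**Notation.** We write $L=\log T$ and $x_\pm=\max(\pm x,0)$. The norm of a measure is its total variation, and $\Phi$ is the standard normal distribution function. A weight function $w$ has Laplace transform $W(\rho)=\int e^{-\rho u}w(u)\,du$. Constants $C$ do not depend on $T$ or on the unknown parameters.

## 2 Related works

The closest work is Anonymous (2027), whose oracle benchmark and almost-sure budget cap we adopt. Its model is (1) with $\nu=\beta\delta_r$, no seed effect and one run per arm. Cella et al. (2021) and Takemori et al. (2024) also use known inverse powers, with finite-horizon targets. Mussi et al. (2024) allow nonparametric concave curves, again with a finite-horizon target. Jamieson & Talwalkar (2016) target the limit of a deterministic loss sequence using only a convergence envelope. For the envelope $Bs^{-r}$, their budget scales as $\Delta^{-1/r}$.

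Table 1: Guarantees for comparing limits at gap $\Delta$. The models differ.

| | Jamieson & Talwalkar | Anonymous | This paper |
|---|---|---|---|
| Transient | envelope only | one known power | unknown mixture with seed effects |
| Runs per arm | one | one | chosen adaptively |
| Budget | order $\Delta^{-1/r}$ | $\kappa(r)\times$ oracle | oracle under (2); exponent $1/\alpha$ in general |

Lourie et al. (2026) report that fitted irreducible losses vary widely between samples. Sharp exponents for extrapolation to a finite point are known for analytic functions (Demanet & Townsend, 2019), completely monotone functions (Brown & Grabovsky, 2024) and ridge bias curves (Wang & Xu, 2027). Those works fix the observation window. Here the window, the replication and the precision all depend on one budget.

**Statistical positioning.** The choice between one run and many is classical in simulation (Whitt, 1991). Our lower bounds use the duality between linear estimators and hardest one-dimensional submodels (Donoho, 1994). Polyanskiy & Wu (2019) combine this duality with complex analysis. We allocate updates in proportion to absolute weights, following Elfving (1952). The estimator of Theorem 2 telescopes over run lengths, as in multilevel Monte Carlo (Giles, 2008) and its extension to known bias orders (Lemaire & Pagès, 2017). Its levels come from the $\bar\partial$ proof of the Bernstein–Walsh theorem (see Levenberg, 2006).

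## 3 The Single-Arm Oracle Boundary

In each round, a policy either starts a run or advances an existing one by one update. It may randomize and use all past observations. It makes at most $T$ updates, and no run may be longer than $D\le T$. Define the price

$$\mathcal P(T,D)=\frac{T}{\sigma^2}\,\inf\,\sup\,\mathbb E(\widehat\mu-\mu)^2,\qquad \mathcal P(T)=\mathcal P(T,T).$$

The infimum is over policies and estimators, and the supremum is over model (1). An oracle that is told every transient has price one.

**Theorem 1 (Exact boundary for oracle efficiency).**

*(a) $\mathcal P(T)\to1$ if and only if $r>1/\pi$ and $q\ge1/2$. If $r=1/\pi$ and $q\ge1/2$, then*

$$1<\liminf\mathcal P(T)\le\limsup\mathcal P(T)<\infty.$$

*In all remaining cases, $\mathcal P(T)$ grows polynomially.*

*(b) Let $q\ge1/2$ and $D_T\le T$, and put*

$$x_T=\frac{r\log D_T-\pi^{-1}\log T}{(\log T)^{1/3}}.$$

*Then $\mathcal P(T,D_T)\to1$ if and only if $x_T\to+\infty$. The price is bounded if and only if $x_T$ is bounded below.*

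*Proof.* See Appendix C.

Waiting for the mean transient to fall to $T^{-1/2}$ takes runs of length $T^{1/(2r)}$. Under (2), length $T^{1/(\pi r)+o(1)}$ is sufficient and necessary for the oracle's risk. The attaining design is deterministic and its estimator is linear.

**Proof roadmap.** Suppose that averages taken at logarithmic time $u$ are combined with weights $w(u)$ of total mass one. With restarts, the variance can be made $(1+o(1))\sigma^2\|w\|_1^2/T$. The bias is controlled by $\sup_{\rho\ge r}|W(\rho)|$.

Thus $|W|$ must be at most about one on the imaginary axis and about $T^{-1/2}$ on $[r,\infty)$. The three-lines theorem then forces $\log|W|$ to fall with slope about $L/(\pi r)$ to the right of the origin. Weights supported on $[0,\log D]$ can supply a slope of at most $\log D$. Comparing the two slopes gives the boundary, and the cubic term of the arcsine gives the window. For the converse, we construct an extremal subharmonic function, convert it to weights, and smooth the weights until they are almost nonnegative.

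## 4 The Minimax Rate for All Exponents

Let $\bar q=\min(q,1/2)$. For complex $\rho$, using the principal root, define

$$\Xi_q(\rho)=\begin{cases}\Re\sqrt{(\bar q-\rho)(1-\bar q-\rho)},&\Re\rho<1/2,\\0,&\Re\rho\ge1/2.\end{cases}$$

Call a subharmonic function $U$ on $\mathbb C$ *admissible* if $U\le\max(1/2,\Xi_q)$ everywhere and $U\le0$ on $[r,\infty)$. Put

$$\alpha(r,q)=\sup\{U(0):U\text{ admissible}\}.\tag{3}$$

**Theorem 2 (Minimax exponent).** *For every $r>0$ and $q\in(0,\infty]$, and all large $T$,*

$$L^{-C}\,T^{1-2\alpha(r,q)}\le\mathcal P(T)\le L^{C}\,T^{1-2\alpha(r,q)}.$$

*If $q<1/2$, then $0<\alpha<1/2$. If $r<1/2$ and $q\ge r$, then $\alpha>r$. If $q\ge1/2$, then*

$$\alpha(r,q)=\begin{cases}\dfrac{\arcsin\sqrt{\pi r}+\sqrt{\pi r(1-\pi r)}}{\pi},&r\le1/\pi,\\[2mm]1/2,&r\ge1/\pi.\end{cases}\tag{4}$$

*Proof.* See Appendix D.

The constraint in (3) reflects the choice of run lengths. There can be $T/m$ runs of length $m$. At unit error, the transform of their weights can be as large as $\sqrt{T/m}\;m^{\Xi_q}$. Maximizing over $1\le m\le T$ gives $T^{\max(1/2,\Xi_q)}$.

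## 5 From One Arm to K Arms

Now let $K\ge2$ be fixed. Each arm follows (1) with its own limit, mean transient and seed law. The *stationary bandit* has the same limits and no transients. It is both the oracle's problem and a submodel of ours.

**Theorem 3 (Best-asymptote identification with restarts).**

*(a) Under (2) there is a sequence $\epsilon_T\to0$ with the following property. Every stationary-bandit policy with cap $T$ can be emulated with at most $(1+\epsilon_T)T$ updates, to within $\epsilon_T$ in total variation, uniformly over all parameters.*

*(b) For two arms with gap at least $c/\sqrt T$ and cap $T$, where $c>0$, the minimax misidentification probability tends to the oracle value $\Phi(-c/(2\sigma))$ if and only if (2) holds. It tends to $1/2$ if $r<1/\pi$ or $q<1/2$.*

*(c) Fix $\delta\in(0,1/2)$. As $\Delta\downarrow0$, the least cap that guarantees error at most $\delta$ whenever the best arm leads all others by at least $\Delta$ is $\Delta^{-1/\alpha(r,q)}$, up to powers of $\log(1/\Delta)$.*

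*Proof.* See Appendix E.

Part (a) needs no margin between challengers. Table 2 evaluates the exponent in part (c).

Table 2: Exponent of $1/\Delta$ in the budget, for $q\ge1/2$.

| $r$ | 0.05 | 0.10 | 0.20 | 0.25 | $1/\pi$ |
|---|---|---|---|---|---|
| Waiting out the transient, $1/r$ | 20 | 10 | 5 | 4 | 3.14 |
| Optimal with restarts, $1/\alpha$ | 4.07 | 2.97 | 2.25 | 2.09 | 2 |

## 6 Limitations and Conclusion

In model (1), restarts remove the entire first-order cost of the transient exactly when $r>1/\pi$ and $q\ge1/2$. Elsewhere, (3) gives the optimal rate.

The results assume real exponents with known lower bounds, independent Gaussian observation noise, and a limit that does not depend on the seed. They are asymptotic, and the $(\log T)^{1/3}$ window suggests slow convergence near the boundary. We do not determine the constant at $r=1/\pi$, the logarithmic factors in Theorem 2, or a closed form for (3) when $q<1/2$. The lower bound for $q<1/2$ uses Gaussian seed effects, so its individual curves need not be monotone.

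## A Tools

### A.1 Classical facts

We use the maximum principle and the two-constants theorem for subharmonic functions that are bounded above. These permit finitely many exceptional boundary points (Ransford, 1995). We also use the following facts. In the first two, $\varphi$ is subharmonic on $\mathbb C$ and integrals are over area.

**(F1)** (Ohsawa–Takegoshi theorem, in the form of Ohsawa, 1988.) If $\varphi(0)>-\infty$, there is an entire $F$ with $F(0)=1$ and $\int|F|^2e^{-\varphi}(1+|z|^2)^{-2}\le Ce^{-\varphi(0)}$. The constant is absolute.

**(F2)** (Hörmander, 1990, Theorem 4.4.2.) If $\int|g|^2e^{-\varphi}<\infty$, there is a solution of $\bar\partial v=g$ with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

**(F3)** (Paley–Wiener.) An entire $W$ with $|W(\rho)|\le C(1+|\rho|)^{-2}e^{\Lambda(\Re\rho)_-}$ is the Laplace transform of a continuous function supported in $[0,\Lambda]$.

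**(F4)** (Separation.) Let $\mathcal C\subset\mathbb R^n$ be convex with $0$ in its interior. If $\sup_{x\in\mathcal C}\langle\mathbf a,x\rangle\ge A\,|\langle\mathbf a,\mathbf 1\rangle|$ for all $\mathbf a$, then $A'\mathbf 1\in\mathcal C$ for $0\le A'<A$.

We always replace the function given by (F3) with its real part. On the real axis, this replaces $W$ with $\Re W$.

Put $S(\rho)=(1-e^{-\rho})/\rho$. Then $S(0)=1$, and $S,S',S''$ are bounded in modulus by $C(1+|\rho|)^{-1}e^{(\Re\rho)_-}$.

### A.2 From weights to statistics

Fix $\epsilon\in(0,1)$. Consider the functions with compact support in $(0,1)$ that satisfy $\|\psi^{(j)}\|_\infty\le C^{j+1}j^{2j}$ for all $j$ and some $C$. They form a dense subspace of $L^2(0,1)$. The functional $\psi\mapsto\int\psi(x)x^{-1/2}dx$ is unbounded on this subspace, so its kernel is dense too. Approximating the constant function and normalizing gives such a $\psi$, supported in some $[\iota,1]$ with $\iota>0$, for which

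$$\int\psi=1,\qquad\int\psi(x)x^{-1/2}dx=0,\qquad\int\psi^2\le1+\epsilon.$$

For one run, $y\ge L^3$, and a bounded $w$ with compact support in $[0,\infty)$, define

$$Z(y)=\frac{\sum_s\psi(s/y)Y_s}{\sum_s\psi(s/y)},\qquad Z[w]=\int w(u)\,Z(L^3e^u)\,du.$$

The statistic $Z(y)$ uses at most $y$ updates.

**Lemma 1.** *For large $T$:*

1. $|\mathbb EZ[w]-\mu W(0)|\le C\sup_{\rho\ge r}|W(\rho)|+CT^{-3}\|w\|_1$.
2. $\operatorname{Var}Z[w]\le C\int w^2e^{-u}du+C\sup_{\rho\ge q}|W(\rho)|^2+CT^{-6}\|w\|_1^2$.
3. *Let $q\ge1/2$. Uniformly over $L^3\le y\le T$, the noise contributes at most $(1+\epsilon+o(1))\sigma^2/y$ to $\operatorname{Var}Z(y)$, and the seed effect contributes $o(1/y)$.*

*Proof.* Let $\rho\ge0$, $g(x)=y^{-1}\psi(x/y)x^{-\rho}$ and $n=\lceil L\rceil$. Cauchy's estimate gives $|(x^{-\rho})^{(j)}|\le j!(2/x)^j$ for $x\ge2$, uniformly in $\rho$. By Poisson summation and the Leibniz rule,

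$$\Big|\sum_sg(s)-\int g\Big|\le\|g^{(n)}\|_1\le C(Cn^2/y)^n\le T^{-3}.$$

Put $\Psi(\rho)=\int\psi(x)x^{-\rho}dx$. Applied to the sequence $s^{-\rho}$, the statistic $Z(y)$ therefore returns $y^{-\rho}\Psi(\rho)+O(T^{-3})$, and $Z[w]$ returns

$$L^{-3\rho}\Psi(\rho)W(\rho)+O(T^{-3}\|w\|_1).$$

Since $L^{-3\rho}|\Psi(\rho)|\le C$, this proves item 1 and bounds the seed part of item 2.

The coefficient of $Y_s$ in $Z[w]$ has modulus at most $Cs^{-1}\int_{J_s}|w|$, where $J_s=\{u:\iota L^3e^u\le s\le L^3e^u\}$ has length $\log(1/\iota)$. Cauchy–Schwarz and summation over $s$ bound the noise part of item 2.

The noise claim in item 3 is a Riemann-sum limit. For the seed claim, $\Psi(1/2)=0$ gives $|\Psi(\rho)|\le C(\rho-1/2)\iota^{-\rho}$ for $\rho\ge1/2$. Hence $\sup_{\rho\ge1/2}y^{1/2-\rho}|\Psi(\rho)|\le C/\log(\iota y)\to0$. □

## B An Explicit Extremal Problem

For $\tau>0$ and $\lambda\ge0$, let $\mathcal U(\tau,\lambda)$ consist of the subharmonic $v$ with $v\le\lambda(\Re\rho)_-$ on $\mathbb C$ and $v\le-\pi\tau/2$ on $[1,\infty)$. Put

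$$G(\tau,\lambda)=\sup_{t\ge0}\{\tau\arctan t-\lambda t\}.$$

**Lemma 2.** *Every $v\in\mathcal U(\tau,\lambda)$ satisfies $v(0)\le-G(\tau,\lambda)$. If $\tau=\lambda(1+t^2)$ with $t>0$, equality holds for a continuous $h\in\mathcal U(\tau,\lambda)$ which satisfies, off the coordinate axes,*

$$|\nabla(h+\lambda\Re\rho)|\le C\tau(|\rho|+t)^2\big(1+|\rho-1|^{-1/2}\big).\tag{5}$$

*Proof. The inequality.* Fix $t>0$ and let $a^2=1+t^2$. For $\Re z>0$, put

$$\zeta=\sqrt{z^2+t^2},\qquad R(z)=t(a^2/\zeta-\zeta).$$

Then $\Re\zeta>0$ and $|\zeta-z|\le t$, so $(\Re R)_-\le t\Re z+t^2$. Thus $v(R(z))-\lambda t\Re z$ is subharmonic and bounded above.

At a boundary point $iy$ with $|y|<t$, we have $\zeta\in(0,t]$ and $R\ge1$. If $|y|>t$, then $R$ is imaginary. The segment $|y|<t$ has harmonic measure $(2/\pi)\arctan t$ at $z=1$, and $R(1)=0$. Therefore $v(0)-\lambda t\le-\tau\arctan t$.

*The extremal function.* Now let $\tau=\lambda a^2$ and $\Gamma=\{iy:|y|\ge2at\}$. The map

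$$p(\rho)=\frac{\rho+\sqrt{\rho^2+4a^2t^2}}{2a^2}$$

inverts $\rho=a^2p-t^2/p$. It sends $\mathbb C\setminus\Gamma$ conformally onto $\{\Re p>0\}$, and $[1,\infty)$ onto itself. Moreover, $\Re\rho$ has the sign of $|p|-t/a$. Off $\Gamma\cup[1,\infty)$, define

$$H=\lambda t^2\,\frac{\sqrt{1-p^2}}{p}-\tau\arcsin p,\qquad h=\Re H.$$

Differentiation gives

$$dH/d\rho=-\lambda(1-p^2)^{-1/2}.\tag{6}$$

The function $h$ extends continuously, with value $0$ on $\Gamma$ and $-\pi\tau/2$ on $[1,\infty)$. Since $p(0)=t/a$, we have $h(0)=\lambda t-\tau\arctan t=-G(\tau,\lambda)$.

*Subharmonicity.* The first term of $H$ is $\lambda t^2\sqrt{p^{-2}-1}$, which has nonnegative real part. So $h\ge-\pi\tau/2$ everywhere, and the sub-mean inequality holds on $[1,\infty)$. On $\Gamma$ the one-sided values of $p$ are imaginary, and (6) gives $\partial_xh=-\lambda(1+|p|^2)^{-1/2}$. Since $|p|$ is larger on the right, $\partial_xh$ jumps upward. The gradient is bounded near $\Gamma$, so the distributional Laplacian is nonnegative there as well.

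*Growth.* For $|y|<2at$, the derivative $\frac{d}{dy}h(iy)=\lambda\Im(1-p^2)^{-1/2}$ has the sign of $y$. Hence $h\le0$ on the imaginary axis. By (6), $\partial_xh\le0$, so $h\le0$ on the right half-plane. On the left half-plane $|p|<t/a$, and

$$H+\lambda\rho=\lambda t^2\,\frac{\sqrt{1-p^2}-1}{p}+\tau(p-\arcsin p)$$

is bounded. The maximum principle gives $h+\lambda\Re\rho\le0$ there.

*The gradient.* By (6), the left side of (5) is at most $\lambda|p|^2|1-p^2|^{-1/2}$, and $|p|\le|\rho|+t$. If $|p|\le1/2$, then $|1-p^2|\ge3/4$. Otherwise the identity $\rho-1=(p-1)(a^2+t^2/p)$ gives $|1-p^2|\ge|\rho-1|/(3a^2)$. Since $\lambda a\le\tau$, (5) follows. □

The next lemma converts $h$ to weights and loses only a constant factor.

**Lemma 3 (Weights in the critical window).** *Write $b=\tau^{1/3}$. For each $X\in\mathbb R$ there are constants $M_X$ and $C_X$ such that, for all large $\tau$, some continuous real $w$ supported in $[0,\tau+Xb]$ satisfies*

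$$\int w=1,\qquad\|w\|_1\le M_X,\qquad\sup_{\rho\ge1}|W(\rho)|\le C_Xe^{-\pi\tau/2}.$$

*One can take $M_X\to1$ as $X\to+\infty$.*

*Proof.* First let $X\le0$. Constants may depend on $X$. Take $t^2=(21-X)/b^2$ and $\lambda=\tau/(1+t^2)$. For large $\tau$, we have $\lambda+20b\le\tau+Xb$ and $G(\tau,\lambda)\le\tau t^3\le C$.

Let $\phi(z)=h(z/b)+\lambda\Re z/b$. By (5) and $b\le|z|+|z-b|$,

$$|\nabla\phi(z)|\le C(1+|z|)^{5/2}\big(1+|z-b|^{-1/2}\big).$$

So $\phi$ oscillates by at most $C$ on the disc of radius $(1+|z|)^{-5}$ about any $z$. Apply (F1) to $2\phi$, and then Cauchy's estimates on these discs. This gives an entire $F$ with $F(0)=1$ and

$$|F^{(j)}(z)|\le C(1+|z|)^{17}e^{\phi(z)},\qquad j=0,1,2.$$

Put $V=FS^{20}$ and $W(\rho)=e^{-\lambda\rho}V(b\rho)$. Then $W(0)=1$ and

$$|W(\rho)|\le C(1+b|\rho|)^{-3}e^{h(\rho)+20b(\Re\rho)_-}.$$

This is the required bound on $[1,\infty)$. By (F3), $w$ is supported in $[0,\lambda+20b]$. On the imaginary axis $\phi\le0$, so $V$ and $V''$ have bounded $L^1$ norms there. Fourier inversion yields

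$$|w(u)|\le\frac{C}{b}\,\frac1{1+(u-\lambda)^2/b^2},\tag{7}$$

and hence $\|w\|_1\le C$.

For $X>0$, take the function $w$ just built for $X=0$ and convolve it with the uniform density $f$ on $[0,Xb]$. This preserves the mass and the bound on $[1,\infty)$. Because $\int w=1$,

$$\|w*f\|_1\le1+\int|w(u)|\,\|f(\cdot-u)-f(\cdot-\lambda)\|_1\,du\le1+C\int_{\mathbb R}\frac{\min(1,|x|/X)}{1+x^2}\,dx,$$

using (7). The right side tends to one as $X\to\infty$. □

## C Proof of the Oracle Boundary

We prove part (b) of Theorem 1. For $D_T=T$ we have $x_T=(r-1/\pi)L^{2/3}$, so part (a) follows from part (b) and Theorem 2. Write $D=D_T$.

### C.1 Upper bounds

Let $\tau=(2/\pi)\log(L\sqrt T)$ and $\Lambda=r\log(D/L^4)$. Then

$$(\Lambda-\tau)/\tau^{1/3}=(\pi^{1/3}+o(1))\,x_T+o(1).$$

If $x_T$ is bounded below, then $\Lambda\ge\tau+X\tau^{1/3}$ eventually, for some $X$. If $x_T\to\infty$, this holds for every $X$. Take the weights of Lemma 3 and replace $w(u)$ with $rw(ru)$. Now $w$ is supported in $[0,\log(D/L^4)]$, and $\sup_{\rho\ge r}|W|\le C_X/(L\sqrt T)$.

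Put $y_k=e^{-k\epsilon}D/L$ for $k\ge0$. Let $w_k$ be the restriction of $w$ to $\{u:y_{k+1}<L^3e^u\le y_k\}$. For each nonzero $w_k$, start

$$N_k=\left\lceil\frac{(1-\epsilon)T\,\|w_k\|_1}{y_k\|w\|_1}\right\rceil$$

runs of length $\lfloor y_k\rfloor$, and average $Z[w_k]$ over them. Let $\widehat\mu$ be the sum of these averages.

The cost is at most $(1-\epsilon)T+\sum_ky_k\le T$ for large $T$. By Lemma 1(1), the bias is $o(T^{-1/2})$. By Lemma 1(3) and Minkowski's inequality,

$$\operatorname{Var}\widehat\mu\le\sum_k\frac{(1+2\epsilon)e^\epsilon\sigma^2\|w_k\|_1^2}{y_kN_k}\le\frac{(1+2\epsilon)e^\epsilon}{1-\epsilon}\,\frac{\sigma^2M_X^2}{T}.$$

So the price is bounded. If $x_T\to\infty$, let $X\to\infty$ and $\epsilon\to0$ slowly to obtain price one. In this case, the same calculation applied to the two variance components gives

$$\widehat\mu=\mu+N(0,v_T)+R_T,\qquad v_T\le(1+o(1))\sigma^2/T,\qquad\mathbb ER_T^2=o(1/T),\tag{8}$$

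uniformly over the model. Here $v_T$ is known and $R_T$ is independent of the Gaussian term.

### C.2 A hardest submodel

Take no seed effect. Now put $\tau=(2/\pi)\log(\sqrt T/L)$, $b=\tau^{1/3}$ and $\lambda=r\log D$. For $\mathbf a\in\mathbb R^D$, let $W_{\mathbf a}(\rho)=\sum_{s\le D}a_ss^{-r\rho}$. Define

$$A(\mathbf a)=\|\mathbf a\|_1+e^{\pi\tau/2}\sup_{\rho\ge1}|W_{\mathbf a}(\rho)|,\qquad A_T=\inf_{\sum a_s=1}A(\mathbf a)\ge1.$$

The function $A$ is the support function of the set

$$[-1,1]^D+\{(\nu[s])_{s\le D}:\nu\text{ signed on }[r,\infty),\ \|\nu\|\le\sqrt T/L\}.$$

By (F4), for each $0<A'<A_T$ there is such a $\nu$ for which $g(s)=A'-\nu[s]$ satisfies $|g(s)|\le1$ for all $s\le D$.

Let $\theta_0=BL/(2\sqrt T)$ and

$$f_\theta(s)=\theta_0|\nu|[s]+\theta g(s),\qquad|\theta|\le\theta_0.\tag{9}$$

The measure $\theta_0|\nu|-\theta\nu$ is nonnegative and has mass at most $B$. So $f_\theta$ belongs to the model, and its limit is $\theta A'$.

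Given $X\sim N(\theta,\sigma^2)$ and an independent standard normal $\gamma$, the variable

$$f_0(s)+g(s)X+\sigma\sqrt{1-g(s)^2}\,\gamma$$

has law $N(f_\theta(s),\sigma^2)$. Every adaptive policy on (9) can therefore be simulated from $T$ iid $N(\theta,\sigma^2)$ variables. The van Trees inequality with a squared-cosine prior (Gill & Levit, 1995) bounds the minimax risk for $\theta$ below by $(T/\sigma^2+\pi^2/\theta_0^2)^{-1}$. Hence

$$\mathcal P(T,D)\ge(1-o(1))A_T^2.\tag{10}$$

### C.3 Necessity of the two conditions

If $\sum a_s=1$, then $\log(|W_{\mathbf a}|/A(\mathbf a))$ lies in $\mathcal U(\tau,\lambda)$. Lemma 2 with $t=1/b$ gives

$$\log A_T\ge(\tau-\lambda)/b-1/3.$$

So the price diverges along any subsequence on which $x_T\to-\infty$.

Next, suppose $x_T$ is bounded above along a subsequence. Then $\lambda\le\lambda':=\tau+Xb$ for some fixed $X$. We claim that $\liminf A_T>1$ along it. Otherwise, along a further subsequence, there are vectors with $\sum a_s=1$ and $A(\mathbf a)\to1$. Put

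$$V_T(z)=e^{\lambda'z/b}W_{\mathbf a}(z/b)=\sum_sa_se^{zt_s},\qquad t_s=(\lambda'-r\log s)/b\ge0.$$

For $\Re z\le0$ we have $|V_T|\le A(\mathbf a)$. The three-lines theorem gives $|W_{\mathbf a}(\sin\zeta)|\le A(\mathbf a)e^{-\tau\Re\zeta}$ for $0\le\Re\zeta\le\pi/2$. Expanding the arcsine, we obtain

$$|V_T(z)|\le(1+o(1))\exp\Re(Xz-z^3/6)$$

locally uniformly on $\Re z\ge0$. By Montel's theorem, a subsequence of $V_T$ converges to an entire function $V$, and $V(x)\to0$ as $x\to+\infty$.

On the other hand, $\|\mathbf a\|_1\to1$, so $\mathbf a$ is within $o(1)$ of a probability vector in $\ell^1$. By Lévy's continuity theorem, $y\mapsto V(iy)$ is the characteristic function of a nonnegative variable $Y$. An entire characteristic function is given by its defining integral throughout the plane (Lukacs, 1970, Theorem 7.1.1). Thus $V(x)=\mathbb Ee^{xY}\ge1$ for $x>0$, a contradiction. The claim and (10) complete the proof. □

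## D Proof of the Minimax Exponent

Write $\Xi=\Xi_q$, $z=1/2-\rho$ and $d=1/2-\bar q$. For $\Re z>0$ we have $\Xi=\Re\sqrt{z^2-d^2}$. This formula gives the following properties.

- The zero set of $\Xi$ is $E=\{\Re\rho\ge1/2\}\cup[\bar q,1/2]$.
- $\Xi$ is continuous, nonnegative and harmonic off $E$, and hence subharmonic.
- $(\Re z)_+-1/2\le\Xi\le(\Re z)_+$, and $\Xi_q$ is nondecreasing in $q$.
- $|\nabla\Xi|\le1+|z-d|^{-1/2}$, and $|\nabla\Xi|\le3$ where $\Xi\ge1/4$. In particular, $\Xi$ oscillates by $O(1/L)$ on discs of radius $L^{-2}$.

### D.1 Properties of the exponent

Clearly $\alpha\le1/2$. With $m=\min(r,q,1/2)$, the function $\Xi_m$ is admissible. So $\alpha\ge\Xi_m(0)>0$, and $\alpha>r$ when $r<1/2$ and $q\ge r$.

If $q<1/2$, then $\Xi<1/2$ on the segment $[0,r+1]$, and so on a bounded domain $\Omega$ containing it. Let $\omega>0$ be the harmonic measure of $[r,r+1]$ at $0$ in $\Omega\setminus[r,r+1]$. The two-constants theorem gives $\alpha\le(1-\omega)/2$.

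If $q\ge1/2$, then $U$ is admissible exactly when $\rho\mapsto U(r\rho)-1/2$ belongs to $\mathcal U(1/\pi,r)$. For $r<1/\pi$, Lemma 2 gives $\alpha=1/2-G(1/\pi,r)$. The supremum defining $G$ is attained at $t^2=1/(\pi r)-1$, which yields (4). The case $r\ge1/\pi$ follows by monotonicity in $r$.

### D.2 Lower bound

*A direction hidden at every run length.* Let $n=\lceil\log_2T\rceil$. For $0\le k\le n$, put $m_k=\min(2^k,T)$ and $\eta_k=\sqrt{m_k/T}$. Let $\mathcal C\subset\bigoplus_k\mathbb R^{m_k}$ consist of the vectors whose $k$th block is

$$\big(\nu[s]+\xi^{(k)}[s]+e_k(s)\big)_{s\le m_k}.$$

Here $\nu$ is a signed measure on $[r,\infty)$ with $\|\nu\|\le1$, common to all blocks. Each $\xi^{(k)}$ is a signed measure on $[q,\infty)$ with $\|\xi^{(k)}\|\le\eta_k$, and $\|e_k\|_2\le\eta_k$.

For $\mathbf a=(\mathbf a_k)$, put $W_k(\rho)=\sum_sa_{k,s}s^{-\rho}$ and $W=\sum_kW_k$. The support function of $\mathcal C$ is

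$$\sup_{\rho\ge r}|W|+\sum_k\eta_k\Big(\sup_{\rho\ge q}|W_k|+\|\mathbf a_k\|_2\Big).$$

Suppose it is at most one. Then $|W_k|\le\sqrt{1+L}/\eta_k$ on $E$, where we use Cauchy–Schwarz for $\Re\rho\ge1/2$. Off $E$, the function $\log|W_k|-\Xi\log m_k$ is subharmonic and bounded above. The maximum principle gives, everywhere,

$$|W_k|\le\sqrt{(1+L)T}\;m_k^{\Xi-1/2}\le\sqrt{1+L}\;T^{\max(1/2,\Xi)}.$$

Thus $L^{-1}\log(|W|/(CL^{3/2}))$ is admissible, and $|W(0)|\le CL^{3/2}T^\alpha$.

By (F4), $A\mathbf 1\in\mathcal C$ for $A=T^{-\alpha}/(2CL^{3/2})$. So there are $\nu,\xi^{(k)},e_k$ as above such that $g(s)=A-\nu[s]$ satisfies

$$g(s)=\xi^{(k)}[s]+e_k(s)\qquad\text{for all }k\text{ and }s\le m_k.\tag{11}$$

*The submodel.* Take the mean curves $f_\theta(s)=(B/2)|\nu|[s]+\theta g(s)$ for $|\theta|\le B/2$. They belong to the model and have limits $\theta A$. Give each run the seed effect

$$\xi=\frac{B}{n+1}\sum_{k=0}^n\gamma_k\,\frac{\xi^{(k)}}{\eta_k},\qquad\gamma_k\overset{\rm iid}{\sim}N(0,1).$$

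It is centered and satisfies $\mathbb E\|\xi\|^2\le B^2$.

The first $m$ observations of a run are Gaussian, with a covariance $\Sigma_m$ that does not depend on $\theta$. Put $I(m)=g_{1:m}^\top\Sigma_m^{-1}g_{1:m}$. The ridge identity gives

$$I(m)=\min_{c\in\mathbb R^{n+1}}\Big\{\frac1{\sigma^2}\sum_{s\le m}\Big(g(s)-\frac B{n+1}\sum_kc_k\frac{\xi^{(k)}[s]}{\eta_k}\Big)^2+\|c\|^2\Big\}.$$

Choose $k$ with $m\le m_k\le2m$. Set $c_k=(n+1)\eta_k/B$ and all other coordinates to zero. By (11), $I(m)\le CL^2m/T$.

Given the past, the Kullback–Leibler divergence between parameters $0$ and $\theta$ at step $s$ of a run is the deterministic number $\theta^2(I(s)-I(s-1))/2$. Let $\ell_j$ be the final length of run $j$. The chain rule gives, for every policy,

$$\mathrm{KL}=\frac{\theta^2}2\,\mathbb E\sum_jI(\ell_j)\le C\theta^2L^2.\tag{12}$$

Take $\theta$ to be a small multiple of $1/L$. Le Cam's two-point bound shows that the risk is at least $T^{-2\alpha}/(CL^5)$.

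### D.3 Upper bound

In this subsection, $\lesssim$ hides constants and fixed powers of $L$.

*A transform with small bias.* Choose an admissible $U$ with $U(0)\ge\alpha-1/L$. For $\rho_0\ge r$, we have $U\le2$ on the unit disc about $\rho_0$, and $U\le0$ on one radius of that disc. Harmonic measure in the slit disc gives $U(\rho)\le C|\rho-\rho_0|^{1/2}$ there.

Apply (F1) to $2LU$, and then the mean-value inequality on discs of radius $L^{-2}$. Multiply the resulting function by $S^4$. We obtain an entire $F$ with $F(0)=1$ and

$$|F(\rho)|\lesssim(1+|\rho|)^{-2}e^{4(\Re\rho)_-}T^{\max(1/2,\Xi(\rho))-\alpha},\qquad\sup_{\rho\ge r}|F(\rho)|\lesssim T^{-\alpha}.\tag{13}$$

*Splitting it among run lengths.* Let $\chi$ be a smooth function of $\Xi$ with values in $[0,1]$. Choose it equal to one where $\Xi\le1/2-1/L$ and zero where $\Xi\ge1/2$, with $|\nabla\chi|\le CL$. Its support lies in $\{\Re\rho\ge-1/2\}$. For integers $0\le k\le n:=\lceil L\rceil$, (13) gives

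$$\int|F\bar\partial\chi|^2e^{-2k\Xi}\lesssim T^{1-2\alpha}e^{-k}.$$

Use (F2) with $\varphi=2k\Xi$ to solve $\bar\partial v_k=F\bar\partial\chi$. Then $P_k=\chi F-v_k$ is entire. The mean-value inequality shows that, for fixed $T$, $|P_k(\rho)|=O\big((1+|\rho|)^2e^{k(\Re\rho)_-}\big)$.

Within distance $L^{-2}$ of $E$, we have $\chi=1$ and $k\Xi\le C$. There $v_k=F-P_k$ is holomorphic, and the mean-value inequality gives

$$|F-P_k|\lesssim(1+|\rho|)^2\,T^{1/2-\alpha}e^{-k/2}\qquad\text{on }E.$$

Set $P_{-1}=0$ and $P_{n+1}=F$. For $0\le k\le n+1$, let $W_k=S^4(P_k-P_{k-1})$. Then $\sum_kW_k=S^4F$ and

$$|W_k(\rho)|\lesssim(1+|\rho|)^{-2}\,T^{1/2-\alpha}e^{-k/2}\qquad\text{on }E.$$

By (F3), $W_k$ is the transform of a function $w_k$ supported in $[0,k+8]$. The set $E$ contains both $[q,\infty)$ and the line $\Re\rho=1/2$. Plancherel's theorem on that line gives

$$\int w_k^2e^{-u}du+\sup_{\rho\ge q}|W_k(\rho)|^2\lesssim T^{1-2\alpha}e^{-k}.\tag{14}$$

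Cauchy–Schwarz then gives $\|w_k\|_1\lesssim\sqrt T$.

*The estimator.* For each $k$, average $Z[w_k]$ over $\lceil Te^{-k}\rceil$ fresh runs of length $\lfloor L^3e^{k+8}\rfloor$. Sum these averages. By Lemma 1(1) and (13), the bias is $\lesssim T^{-\alpha}$. By Lemma 1(2) and (14), the variance is $\lesssim T^{-2\alpha}$. The cost is at most $CL^4T$. Running the construction with $T/(CL^4)$ in place of $T$ meets the cap and proves the upper bound. □

## E Proof of the K-Arm Theorem

**Part (a).** Apply (8) to arm $i$ with $(1+o(1))n$ updates, chosen so that the Gaussian variance is at most $\sigma^2/n$. Add independent noise to make it exactly $\sigma^2/n$. Conditioning on the remainder $R$ shows that the result is within $\sqrt n\,\mathbb E|R|/\sigma$ of $N(\mu_i,\sigma^2/n)$ in total variation. This is at most some $e_n\to0$, uniformly over the model.

Expand this statistic to a block of $n$ values by adding $\sigma(\gamma_l-\bar\gamma)$, where $\gamma_1,\dots,\gamma_n$ are fresh standard normals. The block is within $e_n$ of $n$ iid $N(\mu_i,\sigma^2)$ variables.

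Run the stationary policy on these values, producing a new block whenever the requested arm has none left. At most $T/n+K$ blocks are used. Choose $n=\lceil T/J_T\rceil$, with $J_T\to\infty$ so slowly that $n\to\infty$ and $J_Te_n\to0$. The cost is $(1+o(1))(T+Kn)=(1+o(1))T$. The total variation error is at most $(J_T+K)e_n\to0$.

**Part (b).** Under (2), split the budget equally and compare the two estimators (8). The limit superior of the worst error is at most $\Phi(-c/(2\sigma))$.

For the lower bound, give the arms the curves $(f_\theta,f_{-\theta})$ from (9), with $D=T$ and $\theta=\pm c/(2A'\sqrt T)$. An update of either arm can be simulated from one $N(\theta,\sigma^2)$ variable, as in Appendix C.2. The error is therefore at least that of testing the sign of $\theta$ from $T$ such variables. Letting $A'\uparrow A_T$ gives the bound $\Phi(-c/(2\sigma A_T))$. Since $A_T\ge1$, this matches the upper bound under (2). At $r=1/\pi$, Appendix C.3 gives $\liminf A_T>1$, so the oracle value is not attained.

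If $r<1/\pi$ or $q<1/2$, then $\alpha<1/2$. Use the submodel of Appendix D.2, and compare the assignments $(f_0,f_\theta)$ and $(f_\theta,f_0)$ with $\theta A=\Delta$. Whenever $\theta\le B/2$, the calculation in (12) bounds their divergence by

$$C\Delta^2T^{2\alpha}L^5.\tag{15}$$

This tends to zero for $\Delta=c/\sqrt T$. By Pinsker's inequality, the minimax error tends to $1/2$.

**Part (c).** For the lower bound, use the same pair and give the other arms fixed, inferior, constant curves. By (15) and Pinsker's inequality, error at most $\delta<1/2$ requires $\Delta^2T^{2\alpha}L^5$ to be bounded away from zero.

For the upper bound, give each arm $\lfloor T/K\rfloor$ updates, use the estimator of Appendix D.3, and recommend the smallest estimate. By Markov's inequality, the error is at most $CL^CT^{-2\alpha}/\Delta^2$. Solving both bounds for $T$ completes the proof. □
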